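\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Instability of the Dantzig Selector\\ and the Size of Robinson's Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability theorems for $\ell_1$-minimization that rest on the weak range space property express the error through a Robinson constant of unspecified size. We show that for the Dantzig selector this constant is superpolynomial for \emph{every} compressive $m\times n$ matrix with unit columns and the restricted isometry property of nearly optimal order. The cause is an instability of the method itself. For every such matrix there are two $m^{1/2+\gamma}$-sparse signals, at distance at most $\varepsilon\exp(-c\ln^2m/\ln\ln m)$, whose unique reconstructions from exact data differ by a fixed fraction of the tolerance $\varepsilon$. Here $\gamma>0$ is arbitrarily small, and no randomness or general position is assumed. The exponent $1/2$ is sharp, and the LASSO has a dimension-free Lipschitz constant on the same signals.
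\end{abstract}

\section{Introduction}

Let $A\in R^{m\times n}$ have columns $a_1,\dots,a_n$ of unit Euclidean length, and let $y\in R^m$ and $\varepsilon>0$ be given. Xu and Zhao \cite{XZ} studied the model
\begin{equation}\label{model}
\begin{array}{cl}
\min\limits_{z}&\|z\|_1\\
\text{s.t.}& w_1\|y-Az\|_2+w_2\|U^T(y-Az)\|_\infty+w_3\|U^T(y-Az)\|_1\le\varepsilon,\\
& Bz\le b,
\end{array}
\end{equation}
with nonnegative weights $w_i$. Taking $U=A$ and $(w_1,w_2,w_3)=(0,1,0)$, and omitting $B$, gives the Dantzig selector of Cand\`es and Tao \cite{CT}:
\begin{equation}\label{DS}
\min_z\{\|z\|_1:\ \|A^T(y-Az)\|_\infty\le\varepsilon\}.
\end{equation}
Its closest relative is the LASSO,
\begin{equation}\label{lasso}
\min_z\ \tfrac12\|y-Az\|_2^2+\varepsilon\|z\|_1 .
\end{equation}

There are two kinds of error bounds for such methods. The classical ones have explicit constants. They assume, for instance, the restricted isometry property (RIP) of order $k$ with constant $\delta$:
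\[
(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{whenever }\|x\|_0\le k.
\]
The bounds of Zhao, Jiang and Luo \cite{ZJL}, Zhao and Li \cite{ZL}, and Xu and Zhao \cite{XZ} assume only a weak range space property (RSP). They apply Hoffman's lemma \cite{Hoffman,Robinson} to the optimality conditions, so the error is multiplied by the Robinson constant $\sigma'$ of that linear system.

This leaves two questions open. Is $\sigma'$ of moderate size when the sensing matrix is well chosen? If it is large, is the proof wasteful, or is the method itself sensitive to its input?

We answer both for the Dantzig selector. Fix $\delta<1$ and a small $\gamma>0$, and let $\eta$ be a sufficiently small multiple of $\gamma$. Suppose that $A$ has the RIP of order $m^{1-\eta}$ and that $C_\delta m\le n\le\exp(m^\eta)$. Theorem \ref{main} produces $m^{1/2+\gamma}$-sparse vectors $x,x'$ such that the unique solutions $z,z'$ of \eqref{DS} for $y=Ax$ and $y=Ax'$ satisfy
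\begin{equation}\label{intro}
\|x-x'\|_2\le\varepsilon\exp\Big(-\frac{\eta\ln^2m}{30\ln\ln m}\Big),
\qquad \|z-z'\|_\infty\ge\frac{1-\delta}{10}\,\varepsilon .
\end{equation}
The constant $\sigma'$ obeys a superpolynomial lower bound of the same form. Thus no choice of matrix within this class, random or deterministic, avoids the instability.

The Dantzig selector and the LASSO satisfy essentially the same error bounds \cite{BRT}. They coincide under diagonal dominance and related conditions \cite{MRY,JRL,AR}. Irregular solution paths of the Dantzig selector were nevertheless observed numerically by Efron, Hastie and Tibshirani \cite{EHT} and in \cite{MRY}. Our result separates the two methods in terms of Lipschitz continuity, the notion of stability used by Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW}.

Lipschitz continuity of the solution maps of basis pursuit and the LASSO is proved in \cite{MWY}, and explicit bounds on Hoffman constants for sparse regularizers are studied in \cite{CMY}. The superpolynomial lower bounds known to us for related condition numbers concern random matrices \cite{RS,Shmalo} or particular constructions \cite{BV}. For arbitrary matrices without collinear columns, Dadush et al.\ \cite{DEPRS} prove a lower bound on the circuit imbalance that is linear in $n$. The bound \eqref{intro} is superpolynomial, holds for every matrix in the class, and is attained at an optimal basis with a sparse solution.

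The proof works as follows. A basis of \eqref{DS} is a square submatrix of $A^TA$, and the RIP controls only the principal submatrices. We construct an optimal basis with rows $S\cup\{f\}$ and columns $S\cup\{e\}$ whose Schur complement over $S$ is tiny but nonzero. First we choose $S$ so that the Schur complement on a small set of reserved columns approximates a matrix of our own design. We then use that matrix to cancel its own approximation error, one binary digit at a time.

Several of the tools are borrowed. We use the Welch bound \cite{Welch}, dependent random choice \cite{FS}, a greedy step of perceptron type \cite{Novikoff}, and Freedman's inequality \cite{Freedman}. Building fine corrections from coarser ones is in the spirit of the Solovay--Kitaev algorithm \cite{DN}.

Section \ref{sec2} introduces partial Gram matrices and selects the reserved columns. Section \ref{sec3} proves the approximation result, and Section \ref{sec4} the main theorem. Section \ref{sec5} treats smaller sparsity and the LASSO.

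\section*{Notation}

We write $G=A^TA$. The submatrix of $A$ with columns in $S$ is $A_S$, the submatrix of $G$ with rows in $T$ and columns in $J$ is $G_{TJ}$, and $P_S$ is the orthogonal projection onto the range of $A_S$. An unmarked norm is Euclidean or spectral, and $\E_i$ is the average over $i\in\{1,\dots,n\}$.

Throughout, $\delta\in(0,1)$ and $\gamma\in(0,1/100]$ are fixed, and $\eta=c_0\gamma$ for a small absolute constant $c_0>0$. Put
\[
Q=m^{\eta},\qquad \rho=m^{-1/10},\qquad \kappa=\frac{1-\delta}{10},\qquad \beta=2^{-Z},
\]
where $Z$ is the even integer for which $\frac14 m^{-(1-\gamma)/2}<\beta\le m^{-(1-\gamma)/2}$.

We assume that $m$ is large in terms of $\delta$ and $\gamma$. The symbols $O(\cdot)$ and $o(\cdot)$ depend only on these two numbers. We write $X\lesssim Y$ if $X\le Q^CY$ with an absolute exponent $C$. Only finitely many exponents occur, and none depends on $c_0$. We choose $c_0$ so that all the resulting factors $Q^C$ are at most $m^{\gamma/10}$.

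\section{Partial Gram matrices and terminal columns}\label{sec2}

In Sections \ref{sec2}--\ref{sec4} we make the following assumption.

\medskip
\noindent\textbf{Assumption (A).} \emph{The matrix $A$ has unit columns and the RIP of some order $k\ge m^{1-\eta}$ with constant $\delta$, and}
\[
1600(1-\delta)^{-2}m\le n\le\exp(m^\eta).
\]

\begin{lemma}\label{basic}
For every index set $I$ we have $\|A_I\|^2\le2(1+|I|/k)$. Consequently, for every vector $u$ and every real function $F$,
\begin{equation}\label{avg}
\E_i\ip{a_i}{u}^2\le\frac{4Q}{m}\|u\|^2,\qquad
\|\E_iF(i)a_i\|^2\le\frac{4Q}{m}\E_iF(i)^2 .
\end{equation}
Moreover, $|G_{ij}|\le\delta$ for $i\ne j$. In each column of $G$, the off-diagonal entries of absolute value above $k^{-1/2}$ have sum of squares at most $\delta^2$.
\end{lemma}

\begin{proof}
Splitting $I$ into blocks of at most $k$ indices gives the first bound. In particular $\|A\|^2\le4nQ/m$, which gives \eqref{avg}.

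If $j\notin I$ and $|I|\le k-1$, the RIP on $I\cup\{j\}$ gives $\sum_{i\in I}G_{ij}^2\le\delta^2$. Since $(k-1)/k>\delta^2$, fewer than $k-1$ off-diagonal entries of a column exceed $k^{-1/2}$ in absolute value. The remaining claims follow.
\end{proof}

\begin{definition}
Indices $i,j$ are \emph{neighbors} if $|G_{ij}|>\rho$; in particular, every index is its own neighbor. Two indices \emph{conflict} if they have a common neighbor. A set is \emph{scattered} if no two distinct members conflict.
\end{definition}

By Lemma \ref{basic}, an index has at most $m^{1/5}$ neighbors and conflicts with at most $m^{2/5}$ indices. Every index has at most one neighbor in a scattered set.

\begin{definition}
A \emph{state} is a pair $(S,\chi)$ with $|S|\le m^{1/2+\gamma}$ and $\chi\in[-1,1]^S$. Its \emph{partial Gram matrix} $H$ and its \emph{dual variables} $\lambda,u,d$ are
\[
H_{ij}=\ip{a_i}{(I-P_S)a_j},\qquad \lambda=G_{SS}^{-1}\chi,\qquad u=A_S\lambda,\qquad d_j=\ip{a_j}{u}.
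\]
\end{definition}

Thus $d_j=\chi_j$ on $S$, and $\|u\|^2\le|S|/(1-\delta)$. For $j\notin S$ let $\psi_j=(I-P_S)a_j$. For $j\in S$ let $\psi_j$ be the $j$th column of $-A_SG_{SS}^{-1}$. In both cases $\|\psi_j\|\le(1-\delta)^{-1/2}$.

\begin{lemma}\label{update}
Insert $i\notin S$ with value $\chi_i$, and put $\alpha=(\chi_i-d_i)/H_{ii}$. Then $H_{pq}$ decreases by $H_{pi}H_{iq}/H_{ii}$, the vector $u$ increases by $\alpha(I-P_S)a_i$, and the new coordinate of $\lambda$ is $\lambda_i=\alpha$. The number $\alpha\ip{\psi_j}{a_i}$ is added to $d_j$ if $j\notin S$, and to $\lambda_j$ if $j\in S$. If $\|P_Sa_i\|\le\rho$, then
\begin{equation}\label{incr}
|\ip{\psi_j}{a_i}|\le
\begin{cases}|G_{ij}|+\rho,& j\notin S,\\ \rho(1-\delta)^{-1/2},& j\in S.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
The formula for $H$ is one Gram--Schmidt step. The vector $u+\alpha(I-P_S)a_i$ lies in the enlarged span and has the prescribed inner products, so it is the new $u$. Expanding it in the columns gives the new $\lambda$. For \eqref{incr}, note that $\psi_j$ lies in the range of $A_S$ when $j\in S$.
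\end{proof}

We now choose the reserved columns, which we call \emph{terminals}. The next lemma says that their pairwise products can be pushed in any prescribed direction by many other columns.

\begin{lemma}\label{terminals}
There are a scattered set $\mathcal T$ of $\lfloor Q\rfloor$ indices and a number $1\le L_0\lesssim1$ with the following properties.
\begin{enumerate}
\item[(a)] $|G_{pq}|\lesssim m^{-1/2}$ for distinct $p,q\in\mathcal T$.
\item[(b)] For every unit vector $\theta=(\theta_{pq})_{p<q}$ indexed by pairs of terminals, at least $n/L_0$ indices $i$ satisfy
\begin{equation}\label{push}
\sum_{p<q}\theta_{pq}G_{ip}G_{iq}\ge\frac1{L_0m}.
\end{equation}
\item[(c)] For each $e\in\mathcal T$ there is a function $b$ with $|b|\le Q$ and
\[
\|\sqrt m\,\E_ib(i)a_i-a_e\|\le\kappa/2+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the range of $A^T$. The set $\mathcal G=\{p:\Pi_{pp}\le2m/n\}$ has at least $n/2$ members. Put $K_p(i)=\sqrt m\,G_{ip}$. Let $\phi_p(i)=K_p(i)$ if $p\in\mathcal G$ and $|G_{ip}|\le k^{-1/2}$, and let $\phi_p(i)=0$ otherwise. Then $\phi_p^2\le Q$.

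The matrix $G_{\mathcal G\mathcal G}$ has trace at least $n/2$ and rank at most $m$. Its squared Frobenius norm is therefore at least $n^2/(4m)$. Entries above $k^{-1/2}$ contribute at most $2n$ to it. Since $n\ge16m$, we get $\E_i\E_p\phi_p(i)^2\ge1/8$.

\smallskip
\noindent\underline{Constructing $\mathcal T$.} Call $(p,q)$ bad if $\E_i\phi_p(i)^2\phi_q(i)^2<Q^{-3}$, and set
\[
W(i)=\E_p\phi_p(i)^2,\qquad V(i)=\E_p\E_q\,\phi_p(i)^2\phi_q(i)^2\mathbf 1_{\{(p,q)\text{ bad}\}} .
\]
We have $\E_iW(i)^2\ge1/64$ and $\E_iV(i)\le Q^{-3}$. Hence some $i_0$ satisfies
\[
W(i_0)^2-Q^3V(i_0)/128\ge1/128 .
\]
The probability distribution $\pi(p)=\phi_p(i_0)^2/(nW(i_0))$ is supported on $\mathcal G$ and is bounded by $12Q/n$. Two independent draws from $\pi$ form a bad pair with probability at most $128Q^{-3}$.

Make $\lfloor Q\rfloor$ independent draws. With probability $1-o(1)$, no two of them conflict or form a bad pair. For different draws $p,q$, \eqref{avg} gives
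\[
\E\,G_{pq}^2\lesssim1/m,\qquad \E\,\E_iK_p(i)^2K_q(i)^2\lesssim1 .
\]
Suppose that $F$ is $K_p$ or $\phi_p\phi_{p'}K_{p''}$, formed from draws other than $q$. Then $\E_iF(i)^2\lesssim1$. Applying both parts of \eqref{avg},
\[
\E\big(\E_iF(i)K_q(i)\big)^2=m\,\E\ip{a_q}{\E_iF(i)a_i}^2\lesssim1/m .
\]
There are $O(Q^4)$ quantities in these estimates. By Markov's inequality, some outcome satisfies all the estimates, up to another power of $Q$, and has no bad or conflicting pair. Let $\mathcal T$ be this outcome. Part (a) follows.

\smallskip
\noindent\underline{Proof of (b).} Put $X=\sum\theta_{pq}K_pK_q$ and $\tilde X=\sum\theta_{pq}\phi_p\phi_q$. In the expansion of $\E_iX\tilde X$, the diagonal terms total at least $Q^{-3}$. Every other term contains a factor $K_q$ whose index occurs nowhere else in that term, so its absolute value is $\lesssim m^{-1/2}$. As $|\tilde X|\le Q^2$, it follows that $\E_i|X|\gtrsim1$.

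We also have $|\E_iX|\lesssim m^{-1/2}$ and $\E_iX^2\lesssim1$. Thus $\E_i\max\{X,0\}\gtrsim1$, and the Paley--Zygmund inequality gives (b), uniformly in $\theta$.

\smallskip
\noindent\underline{Proof of (c).} Put $b_0(i)=n\Pi_{ie}/\sqrt m$. Since $A\Pi=A$, we have $\sqrt m\,\E_ib_0(i)a_i=a_e$. Also $\E_ib_0(i)^2=n\Pi_{ee}/m\le2$, so $I=\{i:|b_0(i)|>Q\}$ has at most $2n/Q^2$ members. Let $b$ equal $b_0$ off $I$ and zero on $I$. The squared error is at most
\[
\|A_I\|^2\,\Pi_{ee}\le\frac{4m}{n}+\frac8Q\le\frac{\kappa^2}{4}+o(1).\qedhere
\]
\end{proof}

From now on we fix $\mathcal T$, one terminal $e$, and the associated function $b$.

\section{Approximation of a prescribed Gram matrix}\label{sec3}

Any small off-diagonal pattern can be realized approximately as a partial Gram matrix on the terminals. At the same time, the dual constraint $d_e\le1$ can be made almost tight while all other dual constraints outside $S$ remain slack.

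\begin{lemma}\label{realize}
Let $M_{pq}=M_{qp}\in[-\beta,\beta]$ be given for distinct $p,q\in\mathcal T$. There is a state $(S,\chi)$ with $\chi\in\{\pm1\}^S$ and $|S|\le\frac12m^{1/2+\gamma}$ such that:
\begin{enumerate}
\item[(a)] $S$ is disjoint from $\mathcal T$, the set $S\cup\mathcal T$ is scattered, and $\|P_Sa_p\|^2\lesssim m^{-1/2+\gamma}$ for $p\in\mathcal T$;
\item[(b)] $|H_{pq}-M_{pq}|\le\beta^2$ for distinct $p,q\in\mathcal T$, and $|d_e-1|\le\beta$;
\item[(c)] for $j\notin S\cup\{e\}$ we have $|d_j|\le\delta+3\kappa$, and $|d_j|\le3\kappa$ if $j$ has no neighbor in $S\cup\{e\}$;
\item[(d)] $|\lambda_j-\chi_j|\le1/2$ for $j\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start from $S=\emptyset$ and insert random indices one at a time. The process is cut off after $\lfloor\frac12m^{1/2+\gamma}\rfloor$ steps if it has not finished earlier.

\smallskip
\noindent\underline{Admissible indices.} Let $L_1=Q^3L_0$. Call $i$ admissible for the current state if it conflicts with no member of $S\cup\mathcal T$ and
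\[
\|P_Sa_i\|\le\rho,\quad |d_i|\le\rho,\quad
|G_{ip}|\le\frac{L_1}{\sqrt m},\quad |H_{ip}-G_{ip}|\le m^{-0.6}\quad(p\in\mathcal T).
\]
We insert only admissible indices. Part (a) then holds at all times, since
\[
\|P_Sa_p\|^2\le(1-\delta)^{-1}\sum_{i\in S}G_{ip}^2\lesssim m^{-1/2+\gamma}.
\]
By \eqref{avg},
\[
\E_i\|P_Sa_i\|^2+\E_id_i^2\lesssim m^{-1/2+\gamma},\qquad
\E_i(H_{ip}-G_{ip})^2\lesssim m^{-3/2+\gamma}.
\]
The corresponding conditions therefore exclude a fraction $\lesssim m^{-0.3+\gamma}$ of the indices. Conflicts exclude a fraction at most $m^{-0.09}$. The condition on $G_{ip}$ excludes a fraction at most $4Q^2/L_1^2$. So the inadmissible fraction $\iota$ always satisfies
\begin{equation}\label{iota}
\iota\le5Q^{-4}L_0^{-2}\le1/(2L_0).
\end{equation}
For an admissible index and $\chi_i=\pm1$, we have $\alpha=\chi_i+O(\rho)$. Write $X=(H_{pq}-M_{pq})_{p<q}$ for the error on the terminals. One insertion changes $X$ by $\lesssim1/m$ in norm and changes $d_e$ by $\lesssim m^{-1/2}$.

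\smallskip
\noindent\underline{Constructing $(S,\chi)$.} The process has four phases. In each step, $i$ is chosen uniformly among the admissible indices that meet the stated condition, if there is one.
\begin{enumerate}
\item[1.] While $d_e<1$, choose $i$ with no further condition. Give it a random sign of mean $b(i)/Q$.
\item[2.] While $\|X\|>\beta^2$, choose $i$ satisfying \eqref{push} with $\theta=X/\|X\|$. Give it a fair random sign.
\item[3.] While $|d_e-1|>\beta$, choose $i$ with $|G_{ie}|\ge1/(L_0L_1\sqrt m)$. Give it the sign that moves $d_e$ towards $1$.
\item[4.] While $\|X\|>\beta^2$, choose $i$ as in Phase 2 and its sign as in Phase 3. Ties are broken arbitrarily.
\end{enumerate}
By Lemma \ref{terminals}(b) and \eqref{iota}, there are always at least $n/(2L_0)$ choices. For Phase 3, take $\theta$ supported on a single pair containing $e$. Consequently every index has conditional probability $\lesssim1/n$ at every step.

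A step of Phase 2 or 4 subtracts $v=(H_{ip}H_{iq}/H_{ii})_{p<q}$ from $X$. Here $\ip{\theta}{v}\ge1/(2L_0m)$ and $\|v\|\lesssim1/m$. Since $\|X\|>\beta^2\ge m^{-1+\gamma}/16$,
\begin{equation}\label{descent}
\|X-v\|^2\le\|X\|^2-\frac{\|X\|}{2L_0m},\qquad\text{so}\qquad
\|X-v\|\le\|X\|-\frac1{4L_0m}.
\end{equation}

\smallskip
\noindent\underline{Estimating the dual variables.} Fix $j$ and consider the increments $\alpha\ip{\psi_j}{a_i}$ of Lemma \ref{update}. Call an increment \emph{exceptional} if $j\notin S$ and $i$ is a neighbor of $j$.

By \eqref{incr}, all other increments are $O(\rho)$. By \eqref{avg}, their conditional second moments sum to $\lesssim m^{-1/2+\gamma}$. Freedman's inequality \cite{Freedman} says that a martingale starting at zero, with increments bounded by $r$ and total conditional variance at most $V$, ever reaches absolute value $a$ with probability at most $2\exp(-a^2/(2V+2ra))$.

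Apply this with $a=m^{-0.09}$ to the centered nonexceptional increments. The failure probability is at most $2\exp(-m^{0.008})$. Since $n\le e^Q$, there is an outcome on which the bound holds for all $j$. Fix such an outcome.

Let $\nu$ be the conditional mean of $\chi_ia_i$ at a given step. The exceptional increment has conditional absolute mean $\lesssim m^{1/5}/n$. By \eqref{avg}, the conditional mean of $(\alpha-\chi_i)a_i$ has norm $\lesssim\rho m^{-1/2}$. Summing over any interval of steps, we obtain
\begin{equation}\label{drift}
\Big|\sum(\text{nonexceptional increments for }j)-\sum\ip{\psi_j}{\nu}\Big|\lesssim m^{-0.09}.
\end{equation}

In Phase 1, \eqref{avg} and \eqref{iota} show that the inadmissible indices contribute at most $2Q^{3/2}\sqrt\iota=o(1)$ to $\sqrt m\,\E_ib(i)a_i$. Lemma \ref{terminals}(c) then gives
\begin{equation}\label{nu}
\|Q\sqrt m\,\nu-a_e\|\le\kappa .
\end{equation}
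In Phase 2 we have $\nu=0$. In Phases 3 and 4, \eqref{avg} gives $\|\nu\|\lesssim m^{-1/2}$.

\smallskip
\noindent\underline{Counting the steps.} The index $e$ has no exceptional increments. In Phase 1, \eqref{nu} gives $Q\sqrt m\ip{\psi_e}{\nu}\ge1-\kappa-o(1)$. By \eqref{drift}, this phase ends after $t_1Q\sqrt m$ steps, where
\[
t_1\le(1-\kappa)^{-1}+o(1).
\]
At that moment $|d_e-1|\lesssim m^{-1/2}$ and $\|X\|\lesssim\beta$.

By \eqref{descent}, Phase 2 takes $\lesssim\beta m\le m^{1/2+\gamma/2}$ steps. By \eqref{drift}, it ends with $|d_e-1|\lesssim m^{-0.09}$.

Each step of Phase 3 reduces $|d_e-1|$ by $\gtrsim m^{-1/2}$. This phase therefore takes $\lesssim m^{0.41}$ steps and ends with $\|X\|\lesssim m^{-0.59}$.

By \eqref{descent}, Phase 4 also takes $\lesssim m^{0.41}$ steps. It preserves $|d_e-1|\le\beta$, because each step moves $d_e$ towards $1$ by less than $\beta$. The cutoff is never reached, and (b) holds.

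\smallskip
\noindent\underline{Proof of (c) and (d).} Phases 2--4 contribute $o(1)$ to $\sum\ip{\psi_j}{\nu}$.

Let $j\notin S\cup\{e\}$ at the end. By \eqref{nu}, Phase 1 contributes in absolute value at most
\[
t_1(|G_{je}|+\rho+\kappa)\le|G_{je}|+\frac{2\kappa}{1-\kappa}+o(1)\le|G_{je}|+2.3\kappa .
\]
The index $j$ has at most one neighbor in $S\cup\{e\}$. If that neighbor is $e$, then $|G_{je}|\le\delta$ and there is no exceptional increment. If it lies in $S$, then $|G_{je}|\le\rho$ and there is one exceptional increment, of size at most $\delta+o(1)$. If there is no such neighbor, then $|G_{je}|\le\rho$ and there is no exceptional increment. Now \eqref{drift} gives (c).

For $j\in S$, the value of $\lambda_j$ at insertion is $\chi_j+O(\rho)$. All later increments are nonexceptional, and $\psi_j$ lies in the range of $A_S$. By \eqref{drift} and \eqref{nu}, they total at most
\[
t_1(1-\delta)^{-1/2}(\rho+\kappa)+o(1)<1/4
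\]
in absolute value. This proves (d).
\end{proof}

The estimates survive the insertion of terminals.

\begin{corollary}\label{persist}
Start from the state of Lemma \ref{realize}, and insert any terminals other than $e$, with any values in $[-1,1]$. The following hold at all times.
\begin{enumerate}
\item[(a)] For distinct uninserted terminals $p,q$, we have $|H_{pq}-M_{pq}|\le3Q\beta^2$ and $\|P_Sa_p\|\le\rho$. If $p\ne e$, then $|d_p|\le3\kappa+o(1)\le1/3$.
\item[(b)] $|d_j|\le\delta+6\kappa+o(1)$ for $j\notin S\cup\{e\}$.
\item[(c)] Each $\lambda_j$ differs by $o(1)$ from its value in the starting state or, for an inserted terminal, from its value at insertion.
\end{enumerate}
\end{corollary}

\begin{proof}
There are at most $Q$ insertions. By induction, each has $|\alpha|\le1+3\kappa+o(1)$. For the remaining terminals, it changes $H_{pq}$ and $H_{pp}$ by at most $2\beta^2$, and $d_p$ by at most $2\beta$. This gives (a).

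By \eqref{incr}, the nonexceptional increments total $O(Q\rho)=o(1)$, which gives (c). An index $j\notin S\cup\{e\}$ receives at most one exceptional increment, of size at most $\delta+3\kappa+o(1)$. If it receives one, it had no neighbor in the starting set $S\cup\{e\}$, so it started with $|d_j|\le3\kappa$. This gives (b).
\end{proof}

\section{Main result}\label{sec4}

We use the following standard form of the optimality conditions for \eqref{DS}.

\begin{lemma}\label{certificate}
Let $z$ be feasible for \eqref{DS}, with support $J$. Let $\lambda$ have support $T$, and put $u=A\lambda$. Suppose that
\begin{enumerate}
\item[(i)] $\ip{a_j}{u}=\sign z_j$ for $j\in J$, and $|\ip{a_j}{u}|<1$ for $j\notin J$;
\item[(ii)] $\ip{a_i}{y-Az}=\varepsilon\sign\lambda_i$ for $i\in T$;
\item[(iii)] $G_{TJ}$ is injective.
\end{enumerate}
Then $z$ is the unique solution of \eqref{DS}.
\end{lemma}

\begin{proof}
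Every feasible $\tilde z$ satisfies
\[
\|\tilde z\|_1\ge\ip{u}{A\tilde z}\ge\ip{u}{y}-\varepsilon\|\lambda\|_1,
\]
and $z$ gives equality twice. Equality in the first step forces $\tilde z$ to vanish off $J$. Equality in the second forces (ii) for $\tilde z$. By (iii), $\tilde z=z$.
\end{proof}

The next lemma turns the polynomial accuracy of Lemma \ref{realize} into superpolynomial accuracy. Inserting a terminal $i$ changes $H_{ep}$ by about $H_{ei}H_{ip}$. So once $H_{ei}$ has been made small, $i$ can be used to correct other entries at a scale that is smaller by a factor $\beta$. Put
\[
Y=\Big\lfloor\frac{\eta\ln^2m}{20\ln\ln m}\Big\rfloor,\qquad \tau_r=\beta2^{-r}.
\]

\begin{lemma}\label{amplify}
There are a pattern $M$ and a terminal $f\ne e$ with the following property. Starting from the state of Lemma \ref{realize}, one can insert terminals other than $e$ and $f$, with values $\pm1$, so that
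\begin{equation}\label{final}
H_{ef}=(16+o(1))\tau_Y,\qquad 2.5\,\tau_Y\le1-d_e\le5.5\,\tau_Y .
\end{equation}
\end{lemma}

\begin{proof}
\underline{Constructing $M$.} We form a rooted forest in which each node $p$ has a level $\ell(p)\in\{0,\dots,Y\}$. There are three \emph{tuning} roots at every level, and one further root $f$ at level $Y-4$. A node $p$ has two children at each level $r$ with $0\le r\le\ell(p)-Z/2$. One of the two is called positive and the other negative.

Each generation lowers the level by at least $Z/2$, and $Z\ge\frac12\ln m$. The number of nodes is therefore at most
\[
(4Y+4)^{2Y/Z+2}\le\exp\big(\tfrac25\eta\ln m+4\ln\ln m\big)\le\lfloor Q\rfloor-1 .
\]
Identify the nodes with distinct terminals other than $e$. Set $M_{ep}=\tau_{\ell(p)}$ for every node $p$. If $i$ is a child of $p$, set $M_{ip}=\pm\frac23\beta$ according to the sign of the child. Extend $M$ symmetrically, and let all other entries be zero.

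\smallskip
\noindent\underline{Inserting the nodes.} Write $\xi_p=H_{ep}-\tau_{\ell(p)}$ and $d^*=1-4\tau_Y$. We perform rounds $r=0,\dots,Y$. At the start of round $r$, select the following nodes of level $r$:
\begin{itemize}
\item the three tuning roots;
\item for each $p$ that has children at level $r$ and satisfies $|\xi_p|>\beta\tau_r/3$, the child whose sign is that of $\xi_p$.
\end{itemize}
Insert them one after another, each with the value $\pm1$ that moves $d_e$ towards $d^*$. These values do not affect $H$.

\smallskip
\noindent\underline{Estimating $H_{ep}$.} We follow a node $p\ne f$ until it is inserted or round $\ell(p)$ ends, and we follow $f$ throughout. Let $r(p)=\max\{0,\ell(p)-Z/2+1\}$, the first level at which $p$ has no children. We claim that
\begin{align}
|\xi_p|&\le\beta\tau_r &&\text{at the start of each round } r\le r(p),\label{inv1}\\
|\xi_p|&\le2\beta\tau_{r(p)}\le2\sqrt\beta\,\tau_{\ell(p)} &&\text{from round $r(p)$ on, while $p$ is followed.}\label{inv2}
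\end{align}
For $r=0$, \eqref{inv1} is Lemma \ref{realize}(b). We continue by induction over the insertions.

By \eqref{inv2}, a node $i$ inserted in round $r$ has $H_{ei}=(1+o(1))\tau_r$ at that moment. By Corollary \ref{persist}(a), its insertion changes $H_{ep}$, for any other followed node $p$, by
\[
-(1+o(1))\,\tau_r\big(M_{ip}+O(Q\beta^2)\big).
\]
The children of $i$ are no longer followed, so $M_{ip}=0$ unless $p$ is the parent of $i$. Over the whole round, the $O(Q\beta^2)$ terms contribute $O(Q^2\beta^2\tau_r)=o(\beta\tau_r)$.

If $r<r(p)$, the selection rule leaves
\[
|\xi_p|\le\big(\tfrac13+o(1)\big)\beta\tau_r\le\beta\tau_{r+1},
\]
which proves \eqref{inv1}. For $r\ge r(p)$, only the errors $o(\beta\tau_r)$ occur. They are uniform in $r$ and sum to $o(\beta\tau_{r(p)})$, which proves \eqref{inv2}. Taking $p=f$ gives the first part of \eqref{final}.

\smallskip
\noindent\underline{Estimating $d_e$.} An inserted node has $|d_i|\le1/3$ and $H_{ii}=1-o(1)$. Every insertion in round $r$ therefore moves $d_e$ in the direction of $d^*$ by an amount between $0.6\tau_r$ and $1.5\tau_r$.

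Each round has at least three insertions. If $|d_e-d^*|\le3\tau_r$ at its start, then $|d_e-d^*|\le1.5\tau_r=3\tau_{r+1}$ at its end. Initially $|d_e-d^*|\le\beta+4\tau_Y\le3\tau_0$. Hence $|d_e-d^*|\le1.5\tau_Y$ after round $Y$, as required.
\end{proof}

We can now state the main result. Let
\[
\Delta_m=\exp\Big(\frac{\eta\ln^2m}{30\ln\ln m}\Big).
\]

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ with the following property. Let $\delta\in(0,1)$, $\gamma\in(0,1/100]$, $\eta=c_0\gamma$ and $m\ge m_0(\delta,\gamma)$. Let $A\in R^{m\times n}$ be any matrix satisfying Assumption (A), and let $\varepsilon>0$.

Then there are vectors $x,x'$, supported in a common set of at most $m^{1/2+\gamma}$ indices, for which \eqref{DS} with $y=Ax$ and with $y=Ax'$ has unique solutions $z$ and $z'$. Both solutions are $m^{1/2+\gamma}$-sparse, and
\begin{equation}\label{maineq}
\|x-x'\|_2\le\frac{\varepsilon}{\Delta_m},\qquad
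\|z-z'\|_\infty\ge\frac{1-\delta}{10}\,\varepsilon .
\end{equation}
Moreover, $z'$ is feasible for \eqref{DS} with $y=Ax$, and $\|z'\|_1-\|z\|_1\le\varepsilon/\Delta_m$.
\end{theorem}

\begin{proof}
Let $(S,\chi)$ be the final state of Lemma \ref{amplify}. The symbols $H$ and $d$ refer to this state. Put
\[
T=S\cup\{f\},\quad J=S\cup\{e\},\quad h=H_{ef},\quad
w=(I-P_S)a_e,\quad g=\frac{(I-P_S)a_f}{H_{ff}} .
\]
Then $|T|=|J|\le m^{1/2+\gamma}$. The vectors $w$ and $g$ have norm $1+o(1)$ and are orthogonal to the columns in $S$. Also $\ip{a_f}{w}=h$ and $\ip{a_f}{g}=1$.

Write $w=A\omega$, where $\omega$ is supported in $J$ and $\omega_e=1$. Since $\|P_Sa_e\|\le\rho$, we have $\|\omega_S\|=o(1)$.

The matrix $G_{TJ}$ is injective. Indeed, if $G_{TJ}\zeta=0$, the rows in $S$ give $\zeta=\zeta_e\omega_J$. Row $f$ then gives $\zeta_eh=0$, and $h>0$ by \eqref{final}.

\smallskip
\noindent\underline{Constructing the dual solution.} Insert $f$ with the value
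\[
\chi_f=d_f+(1-d_e)H_{ff}/h .
\]
By \eqref{final}, $|\chi_f|\le\frac13+0.35<1$. Let $\lambda$ and $u$ be the resulting dual variables. Lemma \ref{update} gives
\[
\ip{a_e}{u}=1,\qquad \lambda_f=(1-d_e)/h>0 .
\]
We have $\ip{a_i}{u}=\chi_i$ on $T$. Corollary \ref{persist}(b) gives $|\ip{a_j}{u}|<1$ for $j\notin T\cup\{e\}$.

Each terminal in $S$ entered with $\lambda_i\chi_i\ge2/3$. Together with Lemma \ref{realize}(d) and Corollary \ref{persist}(c), this shows that $\sign\lambda_i=\chi_i$ for all $i\in S$.

\smallskip
\noindent\underline{Constructing the residuals.} Let $u^+$ be the vector $u$ obtained when $f$ is inserted with the value $1$ instead. For $t\in[\kappa,2\kappa]$ put
\[
v_t=u^+-t(w-hg).
\]
Then $\ip{a_i}{v_t}=\chi_i$ on $S$ and $\ip{a_f}{v_t}=1$. Next, $\ip{a_e}{v_t}=1-t+o(1)$. For every other $j$, Corollary \ref{persist}(b) gives
\[
|\ip{a_j}{v_t}|\le\delta+8\kappa+o(1)=1-2\kappa+o(1).
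\]
Therefore
\begin{equation}\label{resid}
\ip{a_i}{v_t}=\sign\lambda_i\quad(i\in T),\qquad
|\ip{a_j}{v_t}|\le1-\kappa/2\quad(j\notin T).
\end{equation}

\smallskip
\noindent\underline{Constructing the signals.} Extend $\chi_S$ by zeros to a vector in $R^n$, and define
\[
z_t=\varepsilon(\chi_S+t\omega),\qquad
y_t=Az_t+\varepsilon v_t=\varepsilon\,(A\chi_S+u^++thg).
\]
The support of $z_t$ is $J$. Its signs are $\chi_i$ on $S$ and $+1$ at $e$. By \eqref{resid} and Lemma \ref{certificate}, $z_t$ is the unique solution of \eqref{DS} for the data $y_t$.

The second expression for $y_t$ shows that $y_t=Ax_t$ for a vector $x_t$ supported in $T$. Take $(x,z)=(x_\kappa,z_\kappa)$ and $(x',z')=(x_{2\kappa},z_{2\kappa})$. Then $z'_e-z_e=\kappa\varepsilon$, whereas the RIP gives
\[
\|x-x'\|_2\le\frac{\varepsilon\kappa h\|g\|}{\sqrt{1-\delta}}\le\varepsilon2^{-Y}\le\frac{\varepsilon}{\Delta_m}.
\]
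This proves \eqref{maineq}.

Finally, $Ax-Az'=\varepsilon(v_{2\kappa}-\kappa hg)$. The last term does not affect the constraints indexed by $S$, and it lowers the value of constraint $f$ to $\varepsilon(1-\kappa h)$. It changes the other constraints by $o(\varepsilon)$. By \eqref{resid}, $z'$ is feasible for the data $Ax$. Since $\chi_S^T\omega=-d_e$,
\[
\|z'\|_1-\|z\|_1=\varepsilon\kappa(1-d_e)\le\varepsilon2^{-Y}\le\varepsilon/\Delta_m.\qedhere
\]
\end{proof}

We now return to the Robinson constant. Write \eqref{DS} as a linear program, and let $\Theta$ be the set of its primal--dual optimal pairs. As in \cite{XZ,ZL}, describe $\Theta$ by primal feasibility, dual feasibility and equality of the two objective values. The property of $\sigma'$ used there is that the Euclidean distance from any point to $\Theta$ is at most $\sigma'$ times the $\ell_1$-norm of its constraint violations.

\begin{corollary}\label{robinson}
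Under the assumptions of Theorem \ref{main}, there is an $m^{1/2+\gamma}$-sparse vector $x$ such that, for $y=Ax$, every constant $\sigma'$ with this property satisfies
\[
\sigma'\ge\frac{1-\delta}{10}\exp\Big(\frac{\eta\ln^2m}{30\ln\ln m}\Big).
\]
\end{corollary}

\begin{proof}
Complete $z'$ to a feasible point of the linear program with objective value $\|z'\|_1$, and pair it with a dual optimal solution. Only the equality of the objective values is violated, and by at most $\varepsilon/\Delta_m$. Every point of $\Theta$ has signal component $z$. The distance to $\Theta$ is therefore at least $\kappa\varepsilon$.
\end{proof}

\section{Special cases}\label{sec5}

Theorem \ref{main} remains true for \eqref{model} with $U=A$, weights $(0,1,0)$ and any side constraints $Bz\le b$ that both $z$ and $z'$ satisfy. We next show that the instability disappears at smaller sparsity, and that it disappears for the LASSO. These two facts follow from known arguments \cite{MRY,AR,BRT,FTZ}, which we include for completeness.

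Both proofs use the following consequence of the monotonicity of the subdifferential. If $z,z'$ minimize \eqref{lasso} for the data $y,y'$, then
\begin{equation}\label{nonexp}
\|A(z-z')\|\le\|y-y'\| .
\end{equation}

\begin{proposition}\label{small}
Let $A$ have unit columns and coherence $\mu=\max_{i\ne j}|G_{ij}|$, and let $4\mu s\le1$. For $s$-sparse $x,x'$, the solutions $z,z'$ of \eqref{DS} for the data $Ax,Ax'$ are unique, and $\|z-z'\|\le\sqrt3\,\|x-x'\|$.
\end{proposition}

\begin{proof}
For $|I|\le s$ we have $\|G_{II}^{-1}\|_{\infty\to\infty}\le4/3$. Let $z$ minimize \eqref{lasso}, with $y=Ax$, among the vectors supported in the support of $x$. Its optimality conditions give $\|x-z\|_\infty\le4\varepsilon/3$. Hence $|\ip{a_j}{A(x-z)}|\le\varepsilon/3$ outside the support of $x$. So $z$ minimizes \eqref{lasso} over all vectors and is feasible for \eqref{DS}.

Let $J$ be the support of $z$, and let $\lambda_J=G_{JJ}^{-1}\sign z_J$. Then $|\lambda_i-\sign z_i|\le1/3$ on $J$, and $|\ip{a_j}{A_J\lambda_J}|\le1/3$ off $J$. Lemma \ref{certificate} with $T=J$ shows that $z$ is the unique solution of \eqref{DS}.

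Every principal submatrix of $G$ of order at most $2s$ has its eigenvalues in $[1/2,3/2]$. The bound now follows from \eqref{nonexp}.
\end{proof}

\begin{proposition}\label{lassoprop}
Under the assumptions of Theorem \ref{main}, let $x,x'$ be $s$-sparse with $s\le m^{1/2+\gamma}$. Any minimizers $z,z'$ of \eqref{lasso} for the data $Ax,Ax'$ satisfy
\[
\|z-z'\|\le\sqrt{\frac{1+\delta}{1-\delta}}\;\|x-x'\| .
\]
\end{proposition}

\begin{proof}
Let $I$ be the support of $x$ and $v=x-z$. Comparing objective values gives
\[
\tfrac12\|Av\|^2\le\varepsilon(\|v_I\|_1-\|v_{I^c}\|_1).
\]
Split $I^c$ into blocks $I_1,I_2,\dots$ of size $k'=\lfloor k/2\rfloor$, in decreasing order of $|v_i|$. Then
\[
\sum_{j\ge2}\|v_{I_j}\|\le\|v_{I^c}\|_1/\sqrt{k'}\le\sqrt{s/k'}\,\|v_I\|=o(\|v_I\|).
\]
The RIP therefore gives $\|v\|=O(\|Av\|)$, and so $\|Av\|=O(\varepsilon\sqrt s)$.

Each $j$ in the support of $z$ has $|\ip{a_j}{Av}|=\varepsilon$. Any $t\le k$ such indices give $t\varepsilon^2\le2\|Av\|^2$. Hence $z$ is $O(s)$-sparse, and the same holds for $z'$. Now apply the RIP to both sides of \eqref{nonexp}.
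\end{proof}

As an example, let $n=m^2$ and let $A$ have independent symmetric entries $\pm m^{-1/2}$. With high probability, $\mu\le4\sqrt{\ln m/m}$ by Hoeffding's inequality, and $A$ has the RIP of order $cm/\ln m$ with $\delta=1/2$ \cite{BDDW}. Table \ref{tab} lists the resulting bounds. It shows that the exponent $1/2$ in Theorem \ref{main} cannot be lowered.

\begin{table}[htp]
\centering
\caption{Lipschitz constant of the map from an $s$-sparse signal to its reconstruction.}\label{tab}
\smallskip
\begin{tabular}{lcc}\toprule
Sparsity & Dantzig selector & LASSO\\ \midrule
$s\le\frac1{16}\sqrt{m/\ln m}$ & at most $\sqrt3$ & at most $\sqrt3$\\
$s=\lfloor m^{1/2+\gamma}\rfloor$ & at least $\Delta_m/20$ & at most $\sqrt3$\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For every matrix satisfying Assumption (A), both the Robinson constant and the Lipschitz constant of the Dantzig selector are superpolynomial on exact data from sparse signals. No sharper estimate of the global Hoffman constant can therefore make the weak-RSP bounds for \eqref{model} polynomial on this class. This is consistent with the classical bounds, which place a reconstruction within $O(\varepsilon\sqrt s)$ of the signal but do not limit how fast it moves inside that ball.

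The sparsity exponent $1/2$ is sharp, but we do not claim that the rate $\exp(c\ln^2m/\ln\ln m)$ is. It remains open whether the rate can be raised to $\exp(m^c)$ for all these matrices, and whether the weak RSP alone forces a superpolynomial constant. Our proof uses $\varepsilon>0$ and gives no lower bound for equality-constrained basis pursuit.

\end{document}
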